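\documentclass[11pt,twoside,reqno]{amsart}
\usepackage{times,amssymb,amsmath,enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Q}{\mathrm{Q}}
\newcommand{\SQ}{\mathrm{SQ}}
\newcommand{\IC}{\mathrm{IC}}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\title[The weakest second-order constraint qualification]{The weakest constraint qualification for second-order Karush--Kuhn--Tucker conditions in $C^{1,1}$ vector optimization}
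\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study vector optimization problems in $\R^n$ with $m$ objectives, inequality constraints and $C^{1,1}$ data. Tuyen proved second-order Karush--Kuhn--Tucker conditions for such problems under a second-order constraint qualification of Abadie type. We find the condition on the constraints that is necessary and sufficient for his conclusion. For $n\ge2$ it becomes strictly stronger with each additional objective until $m=n+1$, where it reaches the Abadie-type condition. We also characterize a sharper conclusion, stated with second-order difference quotients. Both conclusions follow from a test at the reference point: for every nonzero abnormal multiplier, the limiting Hessians of the corresponding combination of constraints have at least $m+r-1$ negative eigenvalues on the kernel of the active gradients. Here $r$ is the dimension of the cone of abnormal multipliers. The bound $m+r-1$ is sharp for all $m$ and $r$.
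\end{abstract}
\maketitle

\section{Introduction}

Second-order necessary conditions serve to discard stationary points that are not optimal. In Fritz John form they may hold with zero weight on every objective. The Karush--Kuhn--Tucker (KKT) form excludes this, but requires a constraint qualification. For $C^2$ data, second-order qualifications of Abadie and Guignard type were introduced by Kawasaki \cite{Kaw}, and the approach was carried over to vector problems by Aghezzaf and Hachimi \cite{AH}. Gfrerer \cite{Gfr} developed second-order conditions under directional metric subregularity.

For $C^{1,1}$ data, several substitutes for the Hessian are in use. Hiriart-Urruty, Strodiot and Nguyen \cite{HSN} worked with generalized Hessian matrices, and Ginchev, Guerraggio and Rocca \cite{GGR} with joint limits of second-order difference quotients. KKT conditions under second-order qualifications of Zangwill or Abadie type were obtained in \cite{HKT,Iva,XTWY}, in the last two papers for less regular data. Tuyen \cite[Theorem 3.7]{Tuy} proved such conditions in terms of limiting second-order subdifferentials, assuming an Abadie second-order constraint qualification (ASCQ). The same subdifferential was applied to the Lagrangian by An and Tuyen \cite{AT} under metric subregularity, and by Huyen, Jiao and Tuyen \cite{HJT} for sparsity constraints. The qualifications in these papers are sufficient conditions.

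At first order, the weakest qualification is known from the work of Gould and Tolle \cite{GT} for one objective, and of Haeser and Ramos \cite{HR} and Stein and Volk \cite{SV} for several. A separate line of research, due to Arutyunov \cite{Aru} and refined in \cite{AK,AKP}, treats smooth scalar problems at abnormal points by bounding the number of negative eigenvalues of the Hessian of the Lagrangian.

Our purpose is to improve \cite[Theorem 3.7]{Tuy} by developing these two ideas for second-order conditions in $C^{1,1}$ problems with $m$ objectives and $n$ variables. Theorem \ref{main} has a weaker hypothesis and a sharper conclusion than that result, and its hypothesis is necessary as well as sufficient. Theorem \ref{weakest} gives the weakest qualification for the conclusion exactly as stated in \cite{Tuy}. For $n\geq2$, this qualification coincides with (ASCQ) if and only if $m\ge n+1$. Theorem \ref{index} makes the new qualifications verifiable by counting negative eigenvalues of limiting Hessians, and the count is sharp. This test covers constraint systems for which the second-order KKT conditions always hold with $m$ objectives but can fail with $m+1$. No qualification that is valid for every number of objectives, such as (ASCQ) or metric subregularity, can cover these systems.

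Section \ref{sec2} collects notation and auxiliary facts. The qualifications, the optimality conditions and the examples are in Section \ref{sec3}. Section \ref{sec4} contains closing comments.

\section{Preliminaries}\label{sec2}

All spaces are Euclidean. The inequalities $y\leqq y'$ and $y<y'$ between vectors are understood componentwise. We write $\max y$ for the largest component of $y$, $y^+$ for its positive part, and $\mathbf 1$ for the vector of ones. The rows of a matrix $B$ are denoted by $B_l$. The notation $t_k\downarrow0$ means that $t_k>0$ and $t_k\to0$.

For a symmetric matrix $H$ and a subspace $N$, let $\ind(H|N)$ be the largest dimension of a subspace of $N$ on which $H$ is negative definite. If $H$ is positive semidefinite on a subspace $V\subset N$, then $\ind(H|N)\le\dim N-\dim V$.

We use two theorems of the alternative; see \cite[Chapter 2]{Man}. By Motzkin's theorem, the system $Cw<0$, $C'w\leqq0$ is unsolvable if and only if $C^T\lambda+C'^T\mu=0$ for some $\lambda\geqq0$, $\lambda\ne0$, and $\mu\geqq0$. By Stiemke's theorem, if $Cw\leqq0$ implies $Cw=0$, then $C^T\mu=0$ for some $\mu>0$.

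\begin{definition}
For $\bar x\in X\subset\R^n$ and $u\in\R^n$, the \emph{tangent cone} and the \emph{second-order tangent set} are
\begin{align*}
T(X;\bar x)&:=\{d:\exists t_k\downarrow0,\ \exists d_k\to d,\ \bar x+t_kd_k\in X\},\\
T^2(X;\bar x,u)&:=\{v:\exists t_k\downarrow0,\ \exists v_k\to v,\ \bar x+t_ku+\tfrac12t_k^2v_k\in X\}.
\end{align*}
\end{definition}

A function $\varphi$ is of class $C^{1,1}$ if it is differentiable and $\nabla\varphi$ is locally Lipschitz. By Rademacher's theorem, $\nabla^2\varphi$ then exists almost everywhere and is locally bounded. The limiting second-order subdifferential of such a function is $\partial^2\varphi(\bar x)(u)=\partial\langle u,\nabla\varphi\rangle(\bar x)$, where $\partial$ is the limiting subdifferential; see \cite[Theorem 1.90]{Mor}.

\begin{definition}
Let $\varphi$ be of class $C^{1,1}$ and fix $\bar x$. For $u\in\R^n$ and $t\ne0$, put
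\begin{align*}
\varphi^*(u)&:=\max\{\langle\xi,u\rangle:\xi\in\partial^2\varphi(\bar x)(u)\},\\
\Delta_t\varphi(u)&:=\frac2{t^2}\big[\varphi(\bar x+tu)-\varphi(\bar x)-t\langle\nabla\varphi(\bar x),u\rangle\big].
\end{align*}
Both operations act componentwise on mappings. The set $\overline\nabla{}^2\varphi(\bar x;u)$ of \emph{limiting Hessians in the direction $u$} consists of all limits of $\nabla^2\varphi(\bar x+t_ku_k)$, where $t_k\downarrow0$, $u_k\to u$ and these Hessians exist.
\end{definition}

Thus $\overline\nabla{}^2\varphi(\bar x;0)$ is the set of all limiting Hessians at $\bar x$. No convex hull is taken.

\begin{lem}\label{taylor}
Let $\varphi$ be of class $C^{1,1}$ and $u\in\R^n$.
\begin{enumerate}[\rm(i)]
\item $\varphi(x)-\varphi(\bar x)-\langle\nabla\varphi(\bar x),x-\bar x\rangle=O(\|x-\bar x\|^2)$. In particular, $\Delta_t\varphi(u)$ is bounded for small $|t|$.
\item If $0\ne t_k\to0$, $t_kv_k\to0$ and $x_k=\bar x+t_ku+\frac12t_k^2v_k$, then
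\[
\varphi(x_k)-\varphi(\bar x)=t_k\langle\nabla\varphi(\bar x),u\rangle+\tfrac12t_k^2\big[\langle\nabla\varphi(\bar x),v_k\rangle+\Delta_{t_k}\varphi(u)+o(1)\big].
\]
\item $\limsup_{t\to0}\Delta_t\varphi(u)\le\varphi^*(u)$, where $t$ may have either sign. Moreover, $\varphi^*(u)$ is sublinear in $\varphi$.
\end{enumerate}
\end{lem}

\begin{proof}
The remainder $\rho(x)$ in (i) satisfies $\rho(\bar x)=0$ and $\nabla\rho(x)=O(\|x-\bar x\|)$. The mean value theorem gives (i). It also gives $\rho(x_k)-\rho(\bar x+t_ku)=o(t_k^2)$, which is (ii).

Let $\psi:=\langle u,\nabla\varphi\rangle$. The convex hull of $\partial\psi(\bar x)$ is the Clarke subdifferential \cite[Theorem 3.57]{Mor}. Hence $\varphi^*(u)$ is the Clarke derivative $\psi^\circ(\bar x;u)$, which is sublinear in $\psi$. Furthermore,
\[
\Delta_t\varphi(u)=\int_0^1 2\sigma\,\frac{\psi(\bar x+\sigma tu)-\psi(\bar x)}{\sigma t}\,d\sigma .
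\]
The fraction is a difference quotient of $\psi$ in the direction $u$, based at $\bar x$ if $t>0$ and at $\bar x+\sigma tu$ if $t<0$. This proves (iii).
\end{proof}

We shall need Jensen's lemma in the following special case.

\begin{thm}[{see \cite[Lemma A.3]{CIL}}]\label{jensen}
Let $\psi$ be of class $C^{1,1}$ near a strict local minimizer $z$. Then every neighborhood of $z$ contains a set of positive measure, each point of which is a local minimizer of $\psi+\langle q,\cdot\rangle$ for some vector $q$.
\end{thm}

\begin{lem}\label{subspace}
Let $W\subset\R^n$ be a subspace and let $\R^n\setminus D$ have measure zero. Suppose that $\psi$ is of class $C^{1,1}$ near $z$ and that $z$ is a local minimizer of $\psi$ on $z+W$. Then for every $\eps>0$ there is $x\in D$ such that $\|x-z\|<\eps$, the Hessian $\nabla^2\psi(x)$ exists, and
\[
\langle\nabla^2\psi(x)w,w\rangle\ge-\eps\|w\|^2\quad\forall w\in W.
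\]
\end{lem}

\begin{proof}
Let $U$ be a small closed ball centered at $z$, and let $z_j$ minimize
\[
\psi_j(x):=\psi(x)+\tfrac\eps4\|x-z\|^2+j\dist^2(x-z,W)
\]
over $U$. Since $\psi_j(z_j)\le\psi(z)$, every cluster point $z'$ of $(z_j)$ lies in $z+W$ and satisfies $\psi(z')+\frac\eps4\|z'-z\|^2\le\psi(z)$. Hence $z_j\to z$.

Fix $j$ such that $z_j$ is interior to $U$ and $\|z_j-z\|<\eps$. Then $z_j$ is a strict local minimizer of $\psi_j+\frac\eps4\|\cdot-z_j\|^2$. By Theorem \ref{jensen} and Rademacher's theorem, this function has a positive semidefinite Hessian at points of $D$ arbitrarily close to $z_j$. The distance term is constant along $W$, so the assertion follows.
\end{proof}

\section{Main results}\label{sec3}

Consider the problem
\begin{equation}\label{VOP}\tag{VOP}
\min\nolimits_{\R^m_+}f(x)\quad\text{subject to}\quad x\in X:=\{x\in\R^n:g(x)\leqq0\},
\end{equation}
where $f\colon\R^n\to\R^m$ and $g\colon\R^n\to\R^p$ have $C^{1,1}$ components. Fix $\bar x\in X$. Inactive constraints play no role in local questions, so we discard them and assume that $g(\bar x)=0$. Put $A:=\nabla g(\bar x)$ and $K:=\{u:Au\leqq0\}$. For $u\in K$ and $b\in\R^p$, put
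\[
I(u):=\{i:A_iu=0\},\qquad P(u,b):=\{v:A_iv+b_i\le0\ \ \forall i\in I(u)\}.
\]
The Abadie constraint qualification (ACQ) is the inclusion $K\subset T(X;\bar x)$. The qualification of \cite[Definition 3.2]{Tuy} in a direction $u\in K$ reads
\begin{equation}\tag{ASCQ}
P(u,g^*(u))\subset T^2(X;\bar x,u).
\end{equation}
For $u=0$ it is (ACQ).

\subsection{Constraint qualifications for $m$ objectives}

For an $m\times n$ matrix $B$, let
\[
\Lambda(B):=\{(\lambda,\mu)\in\R^m_+\times\R^p_+:\langle\lambda,\mathbf 1\rangle=1,\ B^T\lambda+A^T\mu=0\}.
\]
We call $B$ \emph{stationary} if $\Lambda(B)\ne\emptyset$. By Motzkin's theorem, this means that no $d\in K$ satisfies $Bd<0$. If $u\in K$, $Bu\leqq0$ and $(\lambda,\mu)\in\Lambda(B)$, then $\langle\lambda,Bu\rangle+\langle\mu,Au\rangle=0$, and therefore
\begin{equation}\label{compl}
\lambda_l=0\ \text{ if }B_lu<0,\qquad \mu_i=0\ \text{ if }i\notin I(u).
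\end{equation}

We call $B$ \emph{proximal} if there is $c\ge0$ such that
\begin{equation}\label{prox}
\max B(x-\bar x)\ge-c\|x-\bar x\|^2\quad\text{for all }x\in X\text{ near }\bar x.
\end{equation}
Every stationary matrix is proximal. Indeed, for $(\lambda,\mu)\in\Lambda(B)$ we have
\[
\max B(x-\bar x)\ge-\langle\mu,A(x-\bar x)\rangle=-\langle\mu,g(x)\rangle+O(\|x-\bar x\|^2).
\]

A \emph{scale set} is a set $S\subset\R\setminus\{0\}$ with $0\in\cl S$. The main examples are $S_+:=(0,\infty)$, $S_\pm:=\R\setminus\{0\}$, and sequences tending to zero. Given $u\in K$ and $S$, a vector $v$ is called \emph{$B$-attainable} if there are $t_k\in S$ and $v_k\in\R^n$ such that $t_k\to0$ and
\begin{equation}\label{att}
\bar x+t_ku+\tfrac12t_k^2v_k\in X,\qquad t_kv_k\to0,\qquad \limsup_{k\to\infty}\,\max B(v_k-v)\le0.
\end{equation}
Equivalently, for every $\eps>0$ there are $t\in S$ and $x\in X$ with
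\begin{equation}\label{atteps}
|t|<\eps,\quad\|x-\bar x-tu\|<\eps|t|,\quad\max B(x-\bar x-tu-\tfrac12t^2v)<\eps t^2 .
\end{equation}
The second form shows that the $B$-attainable vectors form a closed set. The sequence $(v_k)$ may be unbounded, as in Penot's asymptotic second-order tangent cone \cite{Pen}.

\begin{definition}\label{defQ}
Let $m\ge1$, $u\in K\setminus\{0\}$, $b\in\R^p$, and let $S$ be a scale set.
\begin{enumerate}[\rm(i)]
\item Condition $\Q_m$ holds if every proximal $m\times n$ matrix is stationary.
\item Condition $\Q_m(u,b,S)$ holds if every $v\in P(u,b)$ is $B$-attainable for every stationary $m\times n$ matrix $B$ with $Bu=0$.
\item Condition $\SQ_m$ holds if $\Q_m$ holds and, for all $u\in K\setminus\{0\}$, both $\Q_m(u,g^*(u),S_\pm)$ and $\Q_{m-1}(u,g^*(u),S_+)$ hold. The last requirement is omitted when $m=1$.
\end{enumerate}
\end{definition}

Since rows may be repeated, each of these conditions becomes weaker when $m$ decreases. We first compare them with known qualifications.

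\begin{prop}\label{compare}
Let $u\in K\setminus\{0\}$ and $b\in\R^p$.
\begin{enumerate}[\rm(i)]
\item For every $m$, {\rm(ACQ)} implies $\Q_m$, and $P(u,b)\subset T^2(X;\bar x,u)$ implies $\Q_m(u,b,S_+)$.
\item For $m\ge n$, both implications in {\rm(i)} are equivalences. Hence, for $m\ge n+1$, condition $\SQ_m$ holds if and only if {\rm(ASCQ)} holds in every direction of $K$.
\item The Guignard-type inclusions $K\subset\cl\conv T(X;\bar x)$ and $P(u,b)\subset\cl\conv T^2(X;\bar x,u)$ imply $\Q_1$ and $\Q_1(u,b,S_+)$, respectively.
\item Suppose that the constraints are metrically subregular in the direction $u$, that is, $\dist(\bar x+tu',X)\le\kappa\|g(\bar x+tu')^+\|$ for some $\kappa$, all small $t>0$ and all $u'$ near $u$. If $\Delta_tg(u)\to b$ as $t\to0$ in a scale set $S\subset S_+$, then $\Q_m(u,b,S)$ holds for every $m$.
\end{enumerate}
\end{prop}

\begin{proof}
By \eqref{prox}, a proximal matrix satisfies $\max Bd\ge0$ for all $d\in T(X;\bar x)$. Every element of $T^2(X;\bar x,u)$ is $B$-attainable along $S_+$. This gives (i). For (iii), use in addition \eqref{atteps} and the fact that a linear function has the same infimum on a set and on its closed convex hull.

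(ii) We may take $m=n$. For $u\in K\setminus\{0\}$, choose an $n\times n$ matrix $R$ whose rows span $u^\perp$ and sum to zero. Let $\pi$ be the orthogonal projection onto $u^\perp$. Since $Rw\leqq0$ forces $\pi w=0$, there is $\gamma>0$ with $\max Rw\ge\gamma\|\pi w\|$ for all $w$.

Assume $\Q_n$. For each positive integer $j$, the matrix $jR-\mathbf 1u^T$ sends $u$ to a negative vector. It is therefore not stationary, and so not proximal. Thus there is $x_j\in X$ with $\|x_j-\bar x\|<1/j$ and
\[
j\gamma\|\pi(x_j-\bar x)\|<\langle u,x_j-\bar x\rangle .
\]
It follows that $(x_j-\bar x)/\|x_j-\bar x\|\to u/\|u\|$, so $u\in T(X;\bar x)$. This proves (ACQ).

Assume $\Q_n(u,b,S_+)$ and let $v\in P(u,b)$. We have $(\mathbf 1/n,0)\in\Lambda(R)$ and $Ru=0$, so \eqref{att} holds with $B=R$. Hence $v_k=v+\sigma_ku+o(1)$, where $t_k\sigma_k\to0$. With $\tau_k:=t_k(1+\frac12t_k\sigma_k)$, the feasible points in \eqref{att} take the form $\bar x+\tau_ku+\frac12\tau_k^2(v+o(1))$. Thus $v\in T^2(X;\bar x,u)$.

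(iv) Let $v\in P(u,b)$ and $S\ni t_k\to0$. By Lemma \ref{taylor}(ii), we have $g(\bar x+t_ku+\frac12t_k^2v)^+=o(t_k^2)$. So \eqref{att} holds with some $v_k\to v$.
\end{proof}

We next give a sufficient condition that uses only derivatives of $g$. For $u\in K$ and $b\in\R^p$, put
\begin{gather*}
N(u):=\{w:A_iw=0\ \ \forall i\in I(u)\},\\
M(b):=\{\mu\in\R^p_+:A^T\mu=0,\ \langle\mu,b\rangle\ge0\},\qquad r(b):=\dim\operatorname{span}M(b).
\end{gather*}
The elements of $M(0)$ are the \emph{abnormal multipliers}. They vanish outside $I(u)$ for every $u\in K$.

\begin{definition}
The \emph{index condition} $\IC_m(u,b)$ holds if
\begin{equation}\label{IC}
\ind(H|N(u))\ge m+r(b)-1
\end{equation}
for all $\mu\in M(b)\setminus\{0\}$ and all $H\in\overline\nabla{}^2\langle\mu,g\rangle(\bar x;u)$. We abbreviate $\IC_m(0,0)$ to $\IC_m$.
\end{definition}

Condition $\IC_m$ implies $\IC_m(u,b)$ for all $u\in K$ and $b\in\R^p$. Indeed, $N(0)\subset N(u)$, $M(b)\subset M(0)$, and every directional limiting Hessian is a limiting Hessian.

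\begin{thm}\label{index}
{\rm(i)} Condition $\IC_m$ implies $\Q_m$.

{\rm(ii)} Let $u\in K\setminus\{0\}$, and suppose that $\Delta_tg(u)\to b$ as $t\to0$ in a scale set $S\subset S_+$. Then $\IC_m(u,b)$ implies $\Q_m(u,b,S)$.
\end{thm}

\begin{proof}
We treat both parts together, taking $u=0$, $b=0$ and $S=S_+$ in (i). Let $B$ be an $m\times n$ matrix, which is arbitrary in (i) and stationary with $Bu=0$ in (ii). We shall prove that every $v\in P:=P(u,b)$ is $B$-attainable.

This is the assertion of (ii), and it also yields (i). Indeed, if $B$ is not stationary, choose $v\in K=P(0,0)$ with $Bv<0$. The feasible points $x_k$ in \eqref{att} then satisfy $\|x_k-\bar x\|=o(t_k)$ and $\limsup_k t_k^{-2}\max B(x_k-\bar x)<0$. So $B$ is not proximal.

\emph{Step 1. The implicit equalities of $P$.} Assume that $P\ne\emptyset$. Let $J$ be the set of $i\in I(u)$ such that $A_iv+b_i=0$ throughout $P$. The points $v\in P$ with
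\begin{equation}\label{slack}
A_iv+b_i<0\quad\forall i\in I(u)\setminus J
\end{equation}
are dense in $P$. Since the attainable vectors form a closed set, it suffices to treat such a point $v$. Take $S\ni t_k\to0$ and put $y_k:=\bar x+t_ku+\frac12t_k^2v$. If $J=\emptyset$, Lemma \ref{taylor}(ii) gives $y_k\in X$ for large $k$, and we are done. So let $J\ne\emptyset$, and let $A_J$ and $g_J$ consist of the rows and components indexed by $J$.

If $A^T\mu=0$, then $\langle\mu,b\rangle=\langle\mu,Av+b\rangle$. By \eqref{slack}, the cone $M(b)$ therefore consists exactly of the abnormal multipliers that vanish outside $J$.

If $A_Jw\leqq0$, then $v+\eps w\in P$ for small $\eps>0$, whence $A_Jw=0$. This has two consequences. First, $\ker A_J^T$ contains a positive vector by Stiemke's theorem, so
\begin{equation}\label{r}
r:=r(b)=|J|-\rank A_J .
\end{equation}
Second, by compactness there is $\kappa>0$ such that
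\begin{equation}\label{E}
\|w\|\le\kappa\|(A_Jw)^+\|\quad\forall w\in E:=(\ker A_J)^\perp .
\end{equation}

\emph{Step 2. Auxiliary minimization problems.} Put $h(x):=\|g_J(x)^+\|$. By Lemma \ref{taylor}(ii), $h(y_k)=o(t_k^2)$. Let $N:=N(u)$ and $Z_0:=N\cap\ker B$. We define a subspace $Z$, points $\hat y_k$ and numbers $\delta_k\downarrow0$ according to two cases.

\emph{Case 1: $B(N)\ne\R^m$.} This always occurs in (ii), since \eqref{compl} gives $\lambda\perp B(N)$ for $(\lambda,\mu)\in\Lambda(B)$. Put $Z:=Z_0$ and $\hat y_k:=y_k$, and choose $\delta_k\downarrow0$ with $h(y_k)=o(\delta_kt_k^2)$.

\emph{Case 2: $B(N)=\R^m$.} Here $u=0$ and $b=0$. Choose a unit vector $e\in N\cap Z_0^\perp$ with $Be<0$. Put $Z:=Z_0\oplus\R e$, $\hat y_k:=y_k+t_k^{3/2}e$ and $\delta_k:=t_k^{1/4}$.

In both cases
\begin{equation}\label{Z}
Z\subset N\subset\ker A_J,\qquad\dim Z\ge\dim N-m+1 .
\end{equation}
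Let $W:=Z\oplus E$, and let $z_k$ minimize the coercive function $h(x)+\delta_k\|x-\hat y_k\|^2$ over $y_k+W$. Write
\[
z_k=y_k+\tfrac12t_k^2(w_k+w_k'),\qquad w_k\in Z,\quad w_k'\in E.
\]
We claim that
\begin{equation}\label{loc}
\|z_k-y_k\|=o(t_k),\qquad Bw_k\leqq0\ \text{ for large }k.
\end{equation}
In Case 1 we have $Bw_k=0$, and comparison with $y_k$ gives $\delta_k\|z_k-y_k\|^2\le h(y_k)$. In Case 2 we compare with $y_k+t_k^2e=\bar x+t_k^2(\frac12v+e)$. Since $A_J(\frac12v+e)=0$, Lemma \ref{taylor}(i) gives $h(y_k+t_k^2e)=O(t_k^4)$. Hence, for large $k$,
\[
\|z_k-y_k-t_k^{3/2}e\|^2\le(t_k^{3/2}-t_k^2)^2+O(t_k^{15/4})=t_k^3-2t_k^{7/2}+O(t_k^{15/4})<t_k^3 .
\]
Thus $\|z_k-y_k\|<2t_k^{3/2}$ and $\langle z_k-y_k,e\rangle>0$. As $e$ is orthogonal to $Z_0\oplus E$, we get $w_k\in Z_0+\R_+e$. This proves \eqref{loc}.

\emph{Step 3. We have $h(z_k)=0$ for all large $k$.} Suppose that $h(z_k)>0$ along a subsequence, to which we now restrict $k$. Put
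\[
G_k(x):=g_J(x)-g_J(z_k)+g_J(z_k)^+ .
\]
Since $G_k\geqq g_J$, we have $h\le\|G_k\|$, with equality at $z_k$. So $z_k$ minimizes
\[
\psi_k(x):=\|G_k(x)\|+\delta_k\|x-\hat y_k\|^2
\]
on $z_k+W$, and $\psi_k$ is of class $C^{1,1}$ near $z_k$. Let $\nu_k:=G_k/\|G_k\|$. Then $\nu_k(z_k)\geqq0$ and
\begin{equation}\label{first}
\nabla g_J(z_k)^T\nu_k(z_k)+2\delta_k(z_k-\hat y_k)\in W^\perp .
\end{equation}
Apply Lemma \ref{subspace}, with $D$ the set where all $\nabla^2g_i$ exist. It gives $x_k\in D$ such that $\|x_k-z_k\|\le t_k^2$, the unit vector $\mu^k:=\nu_k(x_k)$ satisfies $\|\mu^k-\nu_k(z_k)\|\le t_k$, and for all $w\in W$,
\begin{align}
-t_k\|w\|^2\le\langle\nabla^2\psi_k(x_k)w,w\rangle
&=\sum_{i\in J}\mu_i^k\langle\nabla^2g_i(x_k)w,w\rangle+2\delta_k\|w\|^2\notag\\
&\quad+\frac{\|\nabla g_J(x_k)w\|^2-\langle\mu^k,\nabla g_J(x_k)w\rangle^2}{\|G_k(x_k)\|}.\label{second}
\end{align}
The last term vanishes on the subspace
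\[
V_k:=\{w\in W:\nabla g_J(x_k)w\in\R\mu^k\}.
\]
Since $\dim W=\dim Z+\rank A_J$, relation \eqref{r} gives
\[
\dim V_k\ge\dim W-(|J|-1)=\dim Z-r+1 .
\]
After passing to a further subsequence, we have $\mu^k\to\mu$ and $\nabla^2g_i(x_k)\to H_i$ for $i\in J$. We may also assume that the $V_k$ have a common dimension and have orthonormal bases converging to an orthonormal basis of a subspace $V\subset W$.

Clearly $\mu\geqq0$ and $\|\mu\|=1$. By \eqref{first}, the vector $A_J^T\mu$ is orthogonal to $W$. It also belongs to $E\subset W$, so it is zero. Hence $\mu$, extended by zeros, lies in $M(b)\setminus\{0\}$. Since $(x_k-\bar x)/t_k\to u$, the matrix $H:=\sum_{i\in J}\mu_iH_i$ belongs to $\overline\nabla{}^2\langle\mu,g\rangle(\bar x;u)$. By \eqref{second}, it is positive semidefinite on $V$.

For $w\in V$, the vector $A_Jw$ is a multiple of $\mu$ and is orthogonal to $\mu$, so it vanishes. Thus $V\subset W\cap\ker A_J=Z\subset N$. Now \eqref{Z} gives
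\[
\ind(H|N)\le\dim N-\dim V\le(m-1)+(r-1),
\]
which contradicts \eqref{IC}.

\emph{Step 4. Feasibility.} Put $v_k:=v+w_k+w_k'$. Then $z_k=\bar x+t_ku+\frac12t_k^2v_k$, and $t_kv_k\to0$ by \eqref{loc}. Since $w_k\in N$, Lemma \ref{taylor}(ii) yields
\[
g_i(z_k)=\tfrac12t_k^2\big[A_iv+b_i+A_iw_k'+o(1)\big]\quad\forall i\in I(u).
\]
Taking $i\in J$ and using Step 3, we obtain $(A_Jw_k')^+\to0$. Hence $w_k'\to0$ by \eqref{E}. It then follows from \eqref{slack} that $g_i(z_k)<0$ for $i\in I(u)\setminus J$ and large $k$. For $i\notin I(u)$ we have $g_i(z_k)/t_k\to A_iu<0$. So $z_k\in X$ for large $k$. Finally, $B(v_k-v)\leqq Bw_k'\to0$, and \eqref{att} is proved.
\end{proof}

\begin{remark}
The Mangasarian--Fromovitz condition says that $M(0)=\{0\}$, so it implies $\IC_m$ for every $m$. The sufficient condition for (ASCQ) in \cite[Theorem 3.4]{Tuy} asks for a vector $w$ with $A_iw+g_i^*(u)<0$ for all $i\in I(u)$. This forces $M(b)=\{0\}$ for every $b\leqq g^*(u)$, so $\IC_m(u,b)$ again holds vacuously. In Theorem \ref{index} these cones may be nontrivial.
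\end{remark}

\subsection{Second-order optimality conditions}

\begin{definition}
The point $\bar x$ is a \emph{local weak efficient solution} of \eqref{VOP} if $\max(f(x)-f(\bar x))\ge0$ for all $x\in X$ near $\bar x$. We denote by $\mathcal F_m$ the set of all $C^{1,1}$ mappings $f\colon\R^n\to\R^m$ with this property. A direction $u\in K$ is \emph{critical} for $f$ if $\max\nabla f(\bar x)u=0$.
\end{definition}

For a scale set $S$, let $f''_S(u)$ be the vector with components $\limsup_{S\ni t\to0}\Delta_tf_l(u)$. By Lemma \ref{taylor}, it is finite and $f_S''(u)\leqq f^*(u)$.

\begin{thm}\label{main}
Let $u\in K\setminus\{0\}$, $b\in\R^p$, and let $S\subset S_+$ be a scale set. The following statements are equivalent.
\begin{enumerate}[\rm(a)]
\item Conditions $\Q_m$ and $\Q_m(u,b,S)$ hold.
\item For every $f\in\mathcal F_m$, the set $\Lambda(\nabla f(\bar x))$ is nonempty. If, in addition, $u$ is critical for $f$, then this set contains a pair $(\lambda,\mu)$ with
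\begin{equation}\label{sharp}
\langle\lambda,f_S''(u)\rangle+\langle\mu,b\rangle\ge0 .
\end{equation}
\end{enumerate}
\end{thm}

\begin{proof}
(a)$\Rightarrow$(b). Let $f\in\mathcal F_m$ and $B:=\nabla f(\bar x)$. By Lemma \ref{taylor}(i), $B$ is proximal, so $\Q_m$ provides a pair $(\lambda^0,\mu^0)\in\Lambda(B)$.

Let $u$ be critical, and put $a:=f_S''(u)$ and $L(u):=\{l:B_lu=0\}$. Form an $m\times n$ matrix $B'$ by listing all rows $B_l$ with $l\in L(u)$, with repetitions if necessary. Then $B'u=0$, and $B'$ is stationary by \eqref{compl}.

Suppose that some $v\in P(u,b)$ satisfies $B_lv+a_l<0$ for all $l\in L(u)$. This vector is $B'$-attainable. Let $x_k$ be the corresponding feasible points in \eqref{att}. By Lemma \ref{taylor}(ii),
\begin{align*}
\limsup_{k\to\infty}\frac{f_l(x_k)-f_l(\bar x)}{\frac12t_k^2}&\le B_lv+a_l<0&&\text{for }l\in L(u),\\
\lim_{k\to\infty}\frac{f_l(x_k)-f_l(\bar x)}{t_k}&=B_lu<0&&\text{for }l\notin L(u).
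\end{align*}
Since $t_k>0$, we get $f(x_k)<f(\bar x)$ for large $k$, contrary to $f\in\mathcal F_m$.

Consequently, the system
\[
B_lv+\tau a_l<0\ \ (l\in L(u)),\qquad\tau>0,\qquad A_iv+\tau b_i\le0\ \ (i\in I(u))
\]
has no solution $(v,\tau)$. Motzkin's theorem gives $\lambda\geqq0$, $\mu\geqq0$ and $\nu\ge0$ such that $(\lambda,\nu)\ne0$ and
\[
B^T\lambda+A^T\mu=0,\qquad\langle\lambda,a\rangle+\langle\mu,b\rangle=\nu .
\]
If $\lambda\ne0$, we normalize $(\lambda,\mu)$ and obtain \eqref{sharp}. If $\lambda=0$, then $A^T\mu=0$ and $\langle\mu,b\rangle>0$. In that case $(\lambda^0,\mu^0+\sigma\mu)$ belongs to $\Lambda(B)$ and satisfies \eqref{sharp} for large $\sigma$.

(b)$\Rightarrow$(a). We may assume that $\bar x=0$. If $B$ satisfies \eqref{prox}, then the mapping $f(x):=Bx+c\|x\|^2\mathbf 1$ belongs to $\mathcal F_m$. So $B$ is stationary, and $\Q_m$ holds.

Suppose that $\Q_m(u,b,S)$ fails for a matrix $B$ and a vector $v\in P(u,b)$. We construct an objective that violates (b). The construction works for any scale set $S$. By \eqref{atteps} and $Bu=0$, there is $\eps>0$ such that
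\begin{equation}\label{gap}
\max B(x-\tfrac12t^2v)\ge\eps t^2
\end{equation}
whenever $x\in X$, $t\in S$, $|t|<\eps$ and $\|x-tu\|<\eps|t|$.

Define $\theta\colon\R\to\R$ as follows. On each bounded component $(\alpha,\beta)$ of $\R\setminus\cl S$, put
\[
\theta(s):=\frac{4(s-\alpha)^2(\beta-s)^2}{(\beta-\alpha)^2}.
\]
At all other points put $\theta(s):=\dist^2(s,S)$. Then $\dist^2(\cdot,S)\le\theta\le4\dist^2(\cdot,S)$, so $\theta=\theta'=0$ on $\cl S$. On every component of $\R\setminus\cl S$ we have $|\theta''|\le8$, and $\theta'$ tends to zero at the finite endpoints. Hence $\theta'$ is Lipschitz on $\R$.

Let $s(x):=\langle x,u\rangle/\|u\|^2$ and
\[
\omega(x):=\|x-s(x)u\|^2+\|u\|^2\theta(s(x)).
\]
Then $\omega(x)\ge\inf_{t\in S}\|x-tu\|^2$. For each positive integer $k$, define the $C^{1,1}$ mapping
\begin{equation}\label{test}
f^k(x):=B\big(x-\tfrac12s(x)^2v\big)+\big(k\,\omega(x)-\tfrac\eps2s(x)^2\big)\mathbf 1 .
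\end{equation}
It satisfies $f^k(0)=0$ and $\nabla f^k(0)=B$.

We claim that $f^k\in\mathcal F_m$ for some $k$. Otherwise there are $x_k\in X$ with $0<\|x_k\|<1/k$ and $f^k(x_k)<0$. Since $B$ is stationary, it is proximal, and so $k\,\omega(x_k)=O(\|x_k\|^2)$. Hence there are $t_k\in S$ with $\|x_k-t_ku\|=o(\|x_k\|)$. It follows that $t_k\to0$, $x_k/t_k\to u$ and $s(x_k)/t_k\to1$. For large $k$, inequality \eqref{gap} now gives
\[
\max f^k(x_k)\ge\eps t_k^2-\tfrac\eps2t_k^2+o(t_k^2)>0,
\]
a contradiction.

Fix $f=f^k\in\mathcal F_m$. The direction $u$ is critical for $f$, and $\Delta_tf(u)=-Bv-\eps\mathbf 1$ for all $t\in S$. For every $(\lambda,\mu)\in\Lambda(B)$, we obtain from \eqref{compl} and $v\in P(u,b)$ that
\begin{equation}\label{viol}
\langle\lambda,-Bv-\eps\mathbf 1\rangle+\langle\mu,b\rangle=\langle\mu,Av+b\rangle-\eps\le-\eps .
\end{equation}
This contradicts (b).
\end{proof}

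\begin{remark}
Theorem 3.7 of \cite{Tuy} states that if $f\in\mathcal F_m$ and (ASCQ) holds in every critical direction, then
\begin{equation}\label{SKKT}
\begin{gathered}
\text{for every critical }u\text{ there is }(\lambda,\mu)\in\Lambda(\nabla f(\bar x))\text{ with}\\
\langle\lambda,f^*(u)\rangle+\langle\mu,g^*(u)\rangle\ge0 .
\end{gathered}
\end{equation}
The other relations listed there follow from stationarity and \eqref{compl}. Since $u=0$ is critical, this result follows from Proposition \ref{compare}(i) and Theorem \ref{main} with $b=g^*(u)$ and $S=S_+$. Even in that case \eqref{sharp} is stronger than the inequality in \eqref{SKKT}. For example, $f(x)=-x|x|$ at $\bar x=0$ has $f''_{S_+}(1)=-2$ and $f^*(1)=2$.
\end{remark}

We now determine exactly which constraint systems guarantee \eqref{SKKT}. Negative values of $t$ enter because $f^*(u)$ bounds the difference quotients on both sides of $\bar x$.

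\begin{thm}\label{weakest}
The following statements are equivalent.
\begin{enumerate}[\rm(a)]
\item Condition $\SQ_m$ holds.
\item Every $f\in\mathcal F_m$ satisfies \eqref{SKKT}.
\item Every $f\in\mathcal F_m$ whose components are polynomials of degree at most two satisfies \eqref{SKKT}.
\end{enumerate}
\end{thm}

\begin{proof}
(a)$\Rightarrow$(b). As before, $\Q_m$ gives $\Lambda(\nabla f(\bar x))\ne\emptyset$, which settles the case $u=0$. For a critical $u\ne0$, repeat the first part of the proof of Theorem \ref{main} with $a=f^*(u)$ and $b=g^*(u)$, using Lemma \ref{taylor}(iii). If $|L(u)|\le m-1$, form $B'$ with $m-1$ rows and apply $\Q_{m-1}(u,b,S_+)$. If $|L(u)|=m$, apply $\Q_m(u,b,S_\pm)$. The latter is enough, since the sign of $t_k$ was used only for indices $l\notin L(u)$.

(b)$\Rightarrow$(c) is trivial.

(c)$\Rightarrow$(a). Let $\bar x=0$. The objectives used above to prove $\Q_m$ are quadratic, so $\Q_m$ holds.

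Suppose that $\Q_m(u,g^*(u),S_\pm)$ fails. For $S=S_\pm$ we have $\theta\equiv0$, so the mapping $f\in\mathcal F_m$ obtained from \eqref{test} is quadratic. Then $f^*(u)=-Bv-\eps\mathbf 1$, and \eqref{viol} contradicts (c).

Suppose that $m\ge2$ and that $\Q_{m-1}(u,g^*(u),S_+)$ fails. Then \eqref{test} gives an element of $\mathcal F_{m-1}$, with $\theta(s)=0$ for $s\ge0$. Delete the term containing $\theta$ from each of its components and append $f_m(x):=-s(x)$. The resulting mapping $f$ is quadratic. Its first $m-1$ components are unchanged wherever $f_m<0$, so $f\in\mathcal F_m$. The direction $u$ is critical and $\langle\nabla f_m(0),u\rangle=-1$. By \eqref{compl}, every multiplier has $\lambda_m=0$. So \eqref{viol} again contradicts (c).
\end{proof}

Combining Theorems \ref{index} and \ref{main} gives a condition on the Lagrangian itself, valid along any prescribed sequence of step sizes for which the difference quotients converge.

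\begin{cor}\label{lagr}
Let $\bar x$ be a local weak efficient solution of \eqref{VOP} at which $\IC_m$ holds, and let $u$ be a critical direction. Let $t_k\downarrow0$ be such that $\Delta_{t_k}f(u)$ and $\Delta_{t_k}g(u)$ converge. Then there is $(\lambda,\mu)\in\Lambda(\nabla f(\bar x))$ such that $\mathcal L:=\langle\lambda,f\rangle+\langle\mu,g\rangle$ satisfies
\begin{equation}\label{chain}
0\le\lim_{k\to\infty}\Delta_{t_k}\mathcal L(u)\le\mathcal L^*(u)\le\langle\lambda,f^*(u)\rangle+\langle\mu,g^*(u)\rangle .
\end{equation}
In particular, $\IC_m$ implies $\SQ_m$.
\end{cor}

\begin{proof}
Theorem \ref{index}(i) gives $\Q_m$, which settles the case $u=0$. For $u\ne0$, put $S:=\{t_k:k\ge1\}$ and $b:=\lim_k\Delta_{t_k}g(u)$. Theorem \ref{index}(ii) gives $\Q_m(u,b,S)$. The first inequality in \eqref{chain} is then \eqref{sharp}, and the other two follow from Lemma \ref{taylor}(iii). By Lemma \ref{taylor}(i), a suitable sequence $(t_k)$ exists for every $f$ and $u$. So the last assertion follows from Theorem \ref{weakest}.
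\end{proof}

\begin{remark}
For one objective and $C^2$ data, second-order conditions with an index bound on the multipliers are due to Arutyunov \cite{Aru}, and the bound was refined at abnormal points in \cite{AK,AKP}. We claim no novelty for that case. The scheme of Step 3 in the proof of Theorem \ref{index}, a penalization followed by a limit of subspaces, comes from this work. Joint limits of difference quotients, as in \eqref{chain}, are taken from \cite{GGR}. Proving that a qualification is necessary by constructing an objective is the method of \cite{GT,HR}.
\end{remark}

The first example shows that the index bound is sharp and that the number of objectives matters.

\begin{example}\label{ex1}
Let $Y_j:=\{y\in\R^j:\langle y,\mathbf 1\rangle=0\}$. For $y\in Y_j$ and $\eta:=\max y$, we have $\eta\geq0$ and
\[
\|y\|^2\le\sum_l(\eta-y_l)^2\le\Big(\sum_l(\eta-y_l)\Big)^2=j^2\eta^2 .
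\]
Thus $\|y\|\le j\max y$. Fix any $m,r\ge1$. For $x=(s,y,z)\in\R\times Y_m\times Y_r\cong\R^{m+r-1}$, put
\begin{align*}
g_i(x)&:=sz_i-\|z\|^2-\|y\|^2+s^4,&&i=1,\dots,r,\\
f_l(x)&:=my_l-s^2+r^2\|z\|^2,&&l=1,\dots,m,
\end{align*}
and let $\bar x=0$. Here $A=0$, $M(0)=\R^r_+$ and $r(0)=r$. For $\mu\in M(0)\setminus\{0\}$, the Hessian of $\langle\mu,g\rangle$ at $0$ is negative definite on the hyperplane $s=0$. Its index is therefore at least $m+r-2$.

If $f(x)<0$, then $\|y\|<s^2-r^2\|z\|^2$. Hence $\|y\|<s^2$ and $r\|z\|<|s|$, and so
\[
\max g(x)\ge\|z\|\big(|s|/r-\|z\|\big)+s^4-\|y\|^2>0 .
\]
Thus $f\in\mathcal F_m$. The direction $u=(1,0,0)$ is critical, with $f^*(u)=-2\cdot\mathbf 1$ and $g^*(u)=0$. So \eqref{SKKT} fails. Consequently, for no pair $(m,r)$ can the bound $m+r-1$ be lowered in Theorem \ref{index}(ii) or in Corollary \ref{lagr}, even for polynomial data.

If $m\ge2$, the same constraints satisfy $\IC_{m-1}$. Hence $\SQ_{m-1}$ holds and $\SQ_m$ fails. In particular, Corollary \ref{lagr} applies to every problem with $m-1$ objectives on this feasible set. Since $\Q_m(u,0,S_+)$ fails for $B=\nabla f(0)$ and $v=0$, Proposition \ref{compare} shows that neither (ASCQ) nor metric subregularity holds in the direction $u$. Taking $r=1$ and adding variables on which the data do not depend, we see that $\SQ_{m-1}$ is strictly weaker than $\SQ_m$ in $\R^n$ whenever $2\le m\le n$.
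\end{example}

The second example separates $\SQ_n$ from $\SQ_{n+1}$.

\begin{example}\label{ex2}
Let $n\ge2$, $\bar x=0$ and $g(s,y):=s^3-\|y\|^2$ on $\R\times\R^{n-1}$. Then $K=T(X;0)=\R^n$, so $\Q_n$ holds. Moreover, $P(u,g^*(u))=\R^n$ for all $u$. Let $u\neq0$. Since $\IC_{n-1}$ holds, Theorem \ref{index} gives $\Q_{n-1}(u,g^*(u),S_+)$. For every $v$, the point $tu+\frac12t^2v$ is feasible for all small $t$ of at least one sign, which gives $\Q_n(u,g^*(u),S_\pm)$. Thus $\SQ_n$ holds. On the other hand, $T^2(X;0,(1,0))=\emptyset$. So (ASCQ) fails in this direction, and $\SQ_{n+1}$ fails by Proposition \ref{compare}(ii).
\end{example}

In the last example the data are not $C^2$, and it is essential that the limiting Hessians are not convexified.

\begin{example}
In polar coordinates on $\R^2$, let $\varphi:=\rho^2\cos3\vartheta$. This function is of class $C^{1,1}$ and has no Hessian at the origin. At other points its Hessian in the polar frame is
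\[
\begin{pmatrix}2\cos3\vartheta&-3\sin3\vartheta\\-3\sin3\vartheta&-7\cos3\vartheta\end{pmatrix},
\]
whose determinant is at most $-9$. On $(\R^2)^m$, take the single constraint $g(x):=\varphi(x^1)+\dots+\varphi(x^m)$ and $\bar x=0$. Every limiting Hessian of $g$ has exactly $m$ negative eigenvalues, and $r(0)=1$. So $\IC_m$ holds and Corollary \ref{lagr} applies.

Here even (ACQ) fails, because $X$ is a closed cone different from $K=\R^{2m}$. Since $g$ is odd, $-H$ is a limiting Hessian whenever $H$ is one. Thus the limiting Hessians have no common negative direction, and their convex hull contains the zero matrix.
\end{example}

\section{Conclusion}\label{sec4}

Among conditions on the constraints alone, $\SQ_m$ is the weakest under which the second-order KKT conditions of \cite{Tuy} hold for all $C^{1,1}$ problems with $m$ objectives (Theorem \ref{weakest}). We have
\[
\text{(ASCQ) in all directions}\iff\SQ_{n+1}\implies\SQ_n\implies\cdots\implies\SQ_1 ,
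\]
and for $n\ge2$ none of the one-way implications can be reversed (Examples \ref{ex1} and \ref{ex2}). Theorem \ref{main} gives the corresponding characterization for the sharper inequality \eqref{sharp}. The index condition is a sufficient test for these qualifications, and its bound $m+r-1$ is optimal. As in \cite{Tuy}, the multipliers may depend on the critical direction. Finding one multiplier for all directions is a different problem; see \cite{AHRS} for recent results in the smooth scalar case.

\begin{thebibliography}{99}

\bibitem{AH} B. Aghezzaf, M. Hachimi, Second-order optimality conditions in multiobjective optimization problems, J. Optim. Theory Appl. 102 (1999), 37--50.

\bibitem{AT} D.T.V. An, N.V. Tuyen, On second-order optimality conditions for $C^{1,1}$ optimization problems via Lagrangian functions, arXiv:2412.19557.

\bibitem{AHRS} R. Andreani, G. Haeser, M. da Rosa, T.P. Silveira, Directional rank conditions and multiplier-independent second-order optimality in nonlinear programming, arXiv:2612.11373.

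\bibitem{Aru} A.V. Arutyunov, Second-order conditions in extremal problems. The abnormal points, Trans. Amer. Math. Soc. 350 (1998), 4341--4365.

\bibitem{AK} A.V. Arutyunov, D.Yu. Karamzin, Necessary optimality conditions for abnormal problems with geometric constraints, Zh. Vychisl. Mat. Mat. Fiz. 47 (2007), 364--375.

\bibitem{AKP} A.V. Arutyunov, D.Yu. Karamzin, F.L. Pereira, Necessary optimality conditions for problems with equality and inequality constraints: abnormal case, J. Optim. Theory Appl. 140 (2009), 391--408.

\bibitem{CIL} M.G. Crandall, H. Ishii, P.-L. Lions, User's guide to viscosity solutions of second order partial differential equations, Bull. Amer. Math. Soc. 27 (1992), 1--67.

\bibitem{Gfr} H. Gfrerer, On directional metric subregularity and second-order optimality conditions for a class of nonsmooth mathematical programs, SIAM J. Optim. 23 (2013), 632--665.

\bibitem{GGR} I. Ginchev, A. Guerraggio, M. Rocca, Second-order conditions in $C^{1,1}$ constrained vector optimization, Math. Program. 104 (2005), 389--405.

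\bibitem{GT} F.J. Gould, J.W. Tolle, A necessary and sufficient qualification for constrained optimization, SIAM J. Appl. Math. 20 (1971), 164--172.

\bibitem{HR} G. Haeser, A. Ramos, Constraint qualifications for Karush--Kuhn--Tucker conditions in multiobjective optimization, J. Optim. Theory Appl. 187 (2020), 469--487.

\bibitem{HSN} J.-B. Hiriart-Urruty, J.-J. Strodiot, V.H. Nguyen, Generalized Hessian matrix and second-order optimality conditions for problems with $C^{1,1}$ data, Appl. Math. Optim. 11 (1984), 43--56.

\bibitem{HKT} N.Q. Huy, D.S. Kim, N.V. Tuyen, New second-order Karush--Kuhn--Tucker optimality conditions for vector optimization, Appl. Math. Optim. 79 (2019), 279--307.

\bibitem{HJT} L.T.T. Huyen, L. Jiao, N.V. Tuyen, Second-order optimality conditions for $C^{1,1}$ sparsity constrained optimization problems via disjunctive programming, arXiv:2611.09146.

\bibitem{Iva} V.I. Ivanov, Second-order Karush--Kuhn--Tucker optimality conditions for vector problems with continuously differentiable data and second-order constraint qualifications, arXiv:1408.2614.

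\bibitem{Kaw} H. Kawasaki, Second-order necessary conditions of the Kuhn--Tucker type under new constraint qualifications, J. Optim. Theory Appl. 57 (1988), 253--264.

\bibitem{Man} O.L. Mangasarian, Nonlinear Programming, McGraw-Hill, New York, 1969.

\bibitem{Mor} B.S. Mordukhovich, Variational Analysis and Generalized Differentiation I, Springer, Berlin, 2006.

\bibitem{Pen} J.-P. Penot, Second-order conditions for optimization problems with constraints, SIAM J. Control Optim. 37 (1998), 303--318.

\bibitem{SV} O. Stein, M. Volk, Generalized polarity and weakest constraint qualifications in multiobjective optimization, J. Optim. Theory Appl. (2023), doi:10.1007/s10957-023-02256-7.

\bibitem{Tuy} N.V. Tuyen, On second-order Karush--Kuhn--Tucker optimality conditions for $C^{1,1}$ vector optimization problems, arXiv:2503.00927.

\bibitem{XTWY} Y.-B. Xiao, N.V. Tuyen, C.-F. Wen, J.-C. Yao, Locally Lipschitz vector optimization problems: second-order constraint qualifications, regularity condition and KKT necessary optimality conditions, arXiv:1710.03989.

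\end{thebibliography}
\end{document}
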